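# Tight Bounds for Online Connected Facility Location with a Rebuildable Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Online Connected Facility Location problem (OCFL) has competitive ratio $\Theta(\log n)$, and the lower bound comes from the rule that tree edges are never removed. We determine how far the ratio can be improved when the tree may be rebuilt for free, while opened facilities must stay open and connected.

Suppose that opening costs are zero, that a bound $n$ on the number of clients is known, and that the scaling factor satisfies $\log n\le M\le\sqrt n$. The optimal ratio is then $\Theta(\log^{1/2}n)$ for randomized algorithms and $\Theta(\log^{2/3}n)$ for deterministic ones. If each client may also be reassigned $\rho$ times, for a fixed $\rho$, the randomized ratio is $\Theta(\log^{1/(2\rho+2)}n)$. With unlimited reassignments it is constant, but the deterministic ratio is still $\Theta(\log^{1/3}n)$. The randomized lower bounds hold in the Euclidean plane. With arbitrary opening costs and no reassignments, the ratio in the worst case over $M$ is $\Theta(\log n/\log\log n)$.

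**Keywords:** Online Algorithms, Competitive Analysis, Connected Facility Location, Recourse, Lower Bounds, Derandomization.

## 1 Introduction

We first review the problems on which this work builds.

In the Online Facility Location problem (OFL), each arriving client is assigned to an open facility, and we pay for the openings and for the assignment distances. Fotakis [1] showed that its competitive ratio is $\Theta(\log n/\log\log n)$. When opening costs are zero the problem is trivial.

In the Online Steiner Tree problem (OST), each arriving terminal is joined to a tree. Imase and Waxman [2] showed that its ratio is $\Theta(\log n)$. This bound disappears if the tree may be modified. Gu, Gupta and Kumar [3] maintain a constant-competitive tree with a single edge swap per terminal.

The Online Connected Facility Location problem (OCFL) was introduced by San Felice, Williamson and Lee [4]. It extends the OFL by requiring a tree that joins the open facilities to a root, at a price of $M$ per unit of length. They obtained a ratio of $O(\log^2n)$ by sampling clients with probability $1/M$, following the sample-and-augment method [5, 6], and they asked for a better ratio and for a deterministic algorithm. They later improved their analysis to $O(\log n)$ [7], and Umboh [8] gave a deterministic $O(\log n)$-competitive algorithm. Both results match the lower bound inherited from the OST.

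The definition in [4] makes three kinds of decisions permanent: openings, assignments and tree edges. The inherited lower bound depends on the last of these. Suppose that we allow the tree to change and set the opening costs to zero, as in the single-source rent-or-buy problem. Then both problems from which the OCFL is built have constant competitive ratio, and one may expect the same of the OCFL.

**Our Contributions.** We show that this expectation is false, and we find the true ratios. The table gives them for zero opening costs, $\log n\le M\le\sqrt n$, a tree that can be rebuilt for free, and facilities that never close.

| Reassignments per client | Randomized | Deterministic |
|---|---|---|
| none | $\Theta(\log^{1/2}n)$ | $\Theta(\log^{2/3}n)$ |
| a fixed number $\rho\ge1$ | $\Theta(\log^{1/(2\rho+2)}n)$ | $\Omega(\log^{1/3}n)$ and $O(\log^{2/3}n)$ |
| at least $\log\log n$, or unlimited | $\Theta(1)$ | $\Theta(\log^{1/3}n)$ |

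The lower bounds are our main results (Theorems 1 and 2). They also show that a randomized algorithm needs $\Omega(\log\log n)$ reassignments per client to have a constant ratio. The last column shows that sampling, which Umboh removed at no asymptotic loss in the original problem, is essential once the tree can be rebuilt.

The upper bounds (Theorems 3 and 4) hold in every metric and for every $M\ge1$. They assume a known bound $n$ on the number of clients, and they need only one edge swap per opened facility. With arbitrary opening costs and no reassignments, rebuilding improves the worst-case ratio from $\Theta(\log n)$ to $\Theta(\log n/\log\log n)$ (Theorem 5).

In both lower bounds the optimal tree is a curve that is revealed at finer and finer scales. Clients arrive on the current curve. If the algorithm opens no facility near them, they are expensive to serve. If it opens one, the curve may move away, and that facility needs a branch of its own in every later tree.

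Several ideas come from earlier work. Refining a hidden path is the basis of the OST lower bounds of Imase and Waxman [2] and, in the plane, of Alon and Azar [9]. Those arguments charge the algorithm for edges that it has already bought, which we cannot do. The closest model that we know is the online selection model of Elmachtoub and Levi [10]. There, requests are irrevocably accepted or rejected at given penalties, and the accepted set is served offline. Square-root trade-offs arise in that model as well. Recourse for facility location without a tree, where facilities may close, was studied by Guo et al. [11]. Our upper bounds use the core detouring argument of Eisenbrand et al. [6], and our deterministic algorithm counts nearby clients as in [8].

## 2 Problem Definitions

An instance has a finite metric space $(V,d)$, possible facilities $F\subseteq V$ with opening costs $f$, a root $r\in F$ with $f(r)=0$, and a factor $M\ge1$. Clients are points of $V$, and several clients may share a point. A solution consists of open facilities $F'\subseteq F$ with $r\in F'$, an assignment $a$ of the clients to $F'$, and a tree $T$ that contains $F'$. Its cost is

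$$\sum_{i\in F'}f(i)+\sum_j d(j,a(j))+M\sum_{(u,v)\in T}d(u,v).$$

In the problem OCFL$(\rho)$, where $\rho\in\{0,1,\dots,\infty\}$, the algorithm must hold a solution after each arrival, subject to three rules.

- No facility ever leaves $F'$.
- Each client is reassigned at most $\rho$ times.
- The tree may be changed arbitrarily.

Only the current solution is paid for. Thus OCFL$(0)$ differs from the problem of [4] only in that tree edges can be removed.

The algorithm knows the instance and a number $n$, but it does not know the clients or when they stop arriving. It is $c$-competitive if, on every fixed sequence of at most $n$ clients, its expected cost is at most $c$ times the offline optimum.

## 3 Notation and Definitions

We use the following conventions.

- Logarithms have base 2, $L=\log n$, and $n$ is sufficiently large.
- $\mathrm{OPT}=O^*+C^*+S^*$ is the optimal cost, divided into opening, connection and tree costs. The optimum of a prefix of the sequence is at most OPT.
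- $T^*$ is the optimal tree, and $\tau=S^*/M$ is its length.
- $a^*(j)$ is the optimal facility of client $j$. We write $\delta_j=d(j,a^*(j))$ and $C^*(Q)=\sum_{j\in Q}\delta_j$.
- The *tour* is an Euler tour of $T^*$ that starts at $r$ and has length $2\tau$. Each client $j$ is attached to the first visit to $a^*(j)$.
- $|I|$ is the length of an interval $I$, and $x(z)$ is the first coordinate of a point $z$.

## 4 The Lower Bounds

In this section $F=V$ and all opening costs are zero. The set $V$ lies in a space with the Euclidean norm or the maximum norm, and $r$ is the origin. We begin with a bound on the cost of connecting facilities that a curve has left behind.

**Lemma 1.** *Let $\Gamma$ be a set that contains $r$. Consider finitely many triples $(z,I,\eta)$, where $z$ is a point, $I$ is an interval and $\eta>0$, such that:*

1. *$x(z)$ is within $|I|/4$ of the midpoint of $I$;*
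2. *$\eta/5\le d(z,\Gamma)\le|I|/3$;*
3. *if the intervals of two triples have a common interior point, then their values of $\eta$ differ by a factor of at least 8.*

*Then every tree that contains $r$ and all the points $z$ has length at least $\frac1{35}\sum\eta$.*

*Proof.* Give each triple the ball of radius $\eta/30$ around $z$. Repeatedly select a remaining triple with the largest $\eta$, and remove it together with all triples whose balls meet its ball. The selected balls are disjoint and do not contain $r$. So the tree, drawn with straight edges, has length at least $\eta/30$ inside each of them.

Suppose that $(z',I',\eta')$ is removed when $(z,I,\eta)$ is selected. Then $d(z,z')\le\eta/15$, so $d(z',\Gamma)\ge2\eta/15$ and $|I'|\ge2\eta/5$. Hence $x(z')$ is at least $\eta/10$ away from both ends of $I'$, and $x(z)$ is interior to $I'$. By condition 3, the values removed in this iteration sum to at most $8\eta/7$. The lemma follows because $\frac78\cdot\frac1{30}>\frac1{35}$. □

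### 4.1 The Lower Bound for Randomized Algorithms

Fix integers $k>\rho$ and $1\le R\le M$, and let

$$B=12R^2,\qquad h=kB^k,\qquad \varepsilon=R/B^k,\qquad w=\lceil M/R\rceil\le 2M/R .$$

The adversary works in the Euclidean plane for $3h$ steps and never looks at the algorithm. It maintains a piecewise linear function $g:[0,1]\to\mathbb R$, which is initially zero.

Clients come in *groups*. A group is born at the start of a step, on an interval where $g$ is affine. We call the length $\ell$ of this interval the *size* of the group. At its birth, $w$ clients arrive at the point of the graph of $g$ above the midpoint of the interval. The first group is born on $[0,1]$ in step 1.

A group goes through stages $0,\dots,k$. In stage $s$ its *window* $I_s$ is the interval of length $\ell B^{-s}$ with the same midpoint. Stage $s<k$ lasts $B^s$ steps, and stage $k$ lasts until the end. When stage $s<k$ ends, the adversary does the following.

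1. If the group has not been displaced before, it is *displaced* with probability $1/(4k)$. This means that $\pm\varepsilon\ell\varphi$ is added to $g$, with a uniformly random sign. The function $\varphi$ is continuous, equals 1 on $I_{s+1}$, vanishes outside $I_s$, and is affine on each component of $I_s\setminus I_{s+1}$.
2. Each of these two components is cut into four equal pieces. If the next step is one of the first $h$, a group is born in that step on every piece where $|g'|\le1$. The remaining pieces are never changed again.

Let $\Gamma$ be the final graph of $g$. The process has finitely many outcomes. We let $V$ consist of all points that, in some outcome, are a client, a vertex of $\Gamma$, or the point of $\Gamma$ vertically aligned with a client.

We record some properties of the construction.

- At any time the windows have disjoint interiors, and $g$ is affine with $|g'|\le1$ on each of them.
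- Two birth intervals with a common interior point are nested, and their lengths differ by a factor of at least 8.
- A displacement after stage $s$ changes slopes by at most $3\varepsilon B^s\le3R/B\le1/4$. Hence $|g'|\le5/4$ at all times. The height of the displacement is $\varepsilon\ell\le|I_s|/12$.
- Stages $0,\dots,k-1$ together last at most $h$ steps. So every group finishes them by step $2h$, and spends at least $B^k$ steps in stage $k$.
- The number of groups grows by a factor of at most 9 per step, so there are at most $2M\cdot9^h$ clients.

Let $\Lambda$ be the total size of all groups, and let $\Lambda_0$ be the total size of those that are never displaced.

**Lemma 2.** *$\mathrm{OPT}\le6M$ in every outcome, and $E[\Lambda_0]\ge\frac3{16}B^k$.*

*Proof.* For each stage $s<k$ of a group, the length of the window times the duration of the stage is $\ell$. These stages take place within the first $2h$ steps, so $k\Lambda\le2h$. That is, $\Lambda\le2B^k$.

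The curve $\Gamma$ contains $r$ and has length less than 2. The value of $g$ at the midpoint of a group changes, after its birth, only if that group is displaced. So its clients are within $\varepsilon\ell$ of $\Gamma$. Using $\Gamma$ as the tree, we get $\mathrm{OPT}\le2M+w\varepsilon\Lambda\le6M$.

The sign of each displacement is uniform given the past, so the changes to $g'$ are orthogonal in expectation. For the final $g$ this gives

$$E\int_0^1(g')^2\le E[\Lambda]\sum_{s<k}\frac{(3\varepsilon B^s)^2B^{-s}}{4k}\le 2B^k\cdot\frac{9\varepsilon^2}{4}\cdot\frac{12}{11}B^{k-1}<\frac12 .$$

Let $\mu$ be the total length of the pieces rejected because of their slope. Then $\mu\le\int(g')^2$, so $E[\mu]\le1/2$.

In each of the first $h$ steps, the windows have total length at least $1-\mu$. Summed over these steps, a group of size $\ell$ contributes at most $k\ell+h\ell B^{-k}=2k\ell$. Thus $2k\Lambda\ge h(1-\mu)$, and $E[\Lambda]\ge B^k/4$. Finally, a newborn group is never displaced with probability at least $3/4$. □

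We say that a group is *exposed* in stage $s<k$ if, at the end of that stage and before the adversary's coin toss, it has not been displaced and some open facility is within $|I_s|/4$ of its clients. Let $X$ be the sum, over all groups, of the size times the number of exposed stages. Let $C_t$ be the connection cost of the algorithm at the end of step $t$.

First we show that few exposures force a large connection cost.

**Lemma 3.** $\sum_{t=1}^{3h}C_t\ge\frac{Bw}{4}\big((k-\rho)\Lambda_0-X\big)$.

*Proof.* Consider a client of a group that has size $\ell$, is never displaced, and is exposed in $e$ stages. For at least $k-\rho-e$ values $s\in\{0,\dots,k-1\}$, the group is not exposed in stage $s$ and the client is not reassigned during stage $s+1$. For each such $s$, the client pays more than $\ell B^{-s}/4$ in every step of stage $s+1$, and that stage has at least $B^{s+1}$ steps. Summing over all such clients proves the lemma. □

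Next we show that many exposures force a long tree.

**Lemma 4.** *The final tree of the algorithm has expected length at least $\varepsilon E[X]/(280k)$.*

*Proof.* Suppose that a group is exposed in stage $s$. Fix an open facility $z$ that witnesses this, and let $\eta=\varepsilon\ell$. We have $\varphi(x(z))\ge1/2$. Hence, for at least one of the two signs, a displacement leaves $z$ at vertical distance at least $\eta/2$ from the graph. If such a displacement occurs, we record the triple $(z,I_s,\eta)$. This happens with conditional probability at least $1/(8k)$, so the recorded triples satisfy

$$E\Big[\sum\eta\Big]\ge\frac{\varepsilon E[X]}{8k}.$$

It remains to check the conditions of Lemma 1. Condition 1 is immediate. Condition 3 holds because each group records at most one triple.

For condition 2, later changes to $g(x(z))$ come from nested groups of sizes at most $\ell/8,\ell/64,\dots$, so they total at most $\eta/7$. Since $|g'|\le5/4$,

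$$d(z,\Gamma)\ge\frac{\eta/2-\eta/7}{\sqrt{1+25/16}}\ge\frac\eta5 .$$

Also $d(z,\Gamma)\le|I_s|/4+\eta\le|I_s|/3$. Facilities never close, so the final tree contains every recorded $z$, and Lemma 1 applies. □

The three lemmas give our first theorem.

**Theorem 1.** *Let $1\le M\le\sqrt n$, and let $k>\rho$ be an integer. Every randomized algorithm for OCFL$(\rho)$ has competitive ratio*

$$\Omega\Big(\big(1-\tfrac\rho k\big)\min\{M,\ \log^{1/(2k)}n\}\Big),$$

*with an absolute constant, even in the Euclidean plane with zero opening costs.*

*Proof.* Let $R=\lfloor\min\{M,L^{1/(2k)}/10\}\rfloor$. If $R=0$ the claim is trivial. Otherwise $h\le k(0.12)^kL\le L/8$, so there are at most $2M\cdot9^h\le n$ clients.

Suppose that the algorithm is $c$-competitive. The input is independent of its coins. By Lemma 2, $E[C_t]\le6cM$ for every $t$, and the final tree has expected length at most $6c$. Lemma 4 then gives $E[X]\le1680\,ck/\varepsilon=1680\,ch/R$. By Lemmas 2 and 3,

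$$\frac3{16}(k-\rho)B^k\le E[X]+\frac4{Bw}\cdot18\,hcM\le\frac{1686\,ch}{R}.$$

Since $h=kB^k$, we conclude that $c\ge(1-\rho/k)R/9000$. □

For fixed $\rho$, the choice $k=\rho+1$ gives $\Omega(\min\{M,\log^{1/(2\rho+2)}n\})$. For $M\ge\log n$, the choice $k=2\rho+1$ shows that a constant ratio requires $\rho=\Omega(\log\log n)$.

### 4.2 The Lower Bound for Deterministic Algorithms

Against a deterministic algorithm, the adversary can spread the clients along the curve and move only the short part that is next to an opened facility. Most clients then stay on the curve.

Let $\log n\le M\le\sqrt n$, and define

$$q=\lfloor(L/8)^{1/3}\rfloor\ge12,\qquad h=q^3,\qquad \beta\in\{1/q,\ 1/q^2\},\qquad N=\Big\lceil\frac M{\beta^2h}\Big\rceil .$$

Since $M\ge h$, we have $N\beta^2\le2M/h$.

We work in $\mathbb R^{h+1}$ with the maximum norm, and write points as $z=(x(z),z_1,\dots,z_h)$. There are $h$ rounds. Round $i$ defines a 1-Lipschitz function $g_i$ on $[0,1]$, and with it the curve

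$$\gamma_i(x)=(x,g_1(x),\dots,g_i(x),0,\dots,0).$$

Each $\gamma_i$, including $\gamma_0$, is an isometric copy of $[0,1]$ that starts at $r$.

In round $i$ we cut $[0,1]$ into intervals of length $\ell_i=8^{-i}$. For each interval, with midpoint $m$, clients arrive at the $N$ points $\gamma_{i-1}(m+t\ell_i/(8N))$, for $t=1,\dots,N$.

After all clients of the round are served, we call an interval *exposed* if some open facility $z$ is within $\ell_i/4$ of $\gamma_{i-1}(m)$. On an exposed interval we fix such a $z$ and set

$$g_i(x)=\pm\max\{0,\ \beta\ell_i-|x-x(z)|\},$$

with the sign chosen so that $|g_i(x(z))-z_i|\ge\beta\ell_i$. This tent is supported inside the interval. On the other intervals $g_i=0$.

We take $V$ to be the grid of spacing $\beta\ell_h/(16N)$ in $[-1,1]^{h+1}$. Each $\gamma_i$ maps grid values to points of $V$. The number of clients is at most $2N8^h\le M16^h\le n$.

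**Lemma 5.** $\mathrm{OPT}\le42M$.

*Proof.* Use the curve $\gamma_h$ as the tree, at cost $M$. Assign a client at $\gamma_{i-1}(x)$ to $\gamma_h(x)$, at cost at most $\sum_{s\ge i}|g_s(x)|$.

Fix an interval of round $i$ and a round $s\ge i$. The function $g_s$ has at most $\ell_i/\ell_s$ tents in this interval. Each tent covers at most $1+16N\beta\ell_s/\ell_i$ of the $N$ clients of the interval. So the number of covered clients is at most

$$\min\{N,\ \ell_i/\ell_s+16N\beta\}\le\sqrt{N\ell_i/\ell_s}+16N\beta .$$

Multiplying by $\beta\ell_s$ and summing over $s\ge i$, we find that these $N$ clients pay at most $\ell_i(2\beta\sqrt N+19N\beta^2)$. The total over all intervals and rounds is at most

$$h(2\beta\sqrt N+19N\beta^2)\le2\sqrt{2Mh}+38M\le41M .\qquad\square$$

**Theorem 2.** *Let $\log n\le M\le\sqrt n$. Even with zero opening costs, every deterministic algorithm has competitive ratio $\Omega(\log^{2/3}n)$ for OCFL$(0)$, and $\Omega(\log^{1/3}n)$ for OCFL$(\infty)$.*

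*Proof.* Let $\Gamma$ be the image of $\gamma_h$. For each exposed interval $I$ of round $i$, consider the triple $(z,I,\eta)$ with $\eta=\beta\ell_i$. Conditions 1 and 3 of Lemma 1 are immediate.

Since $g_i$ is 1-Lipschitz, every $x$ satisfies $|x-x(z)|+|g_i(x)-z_i|\ge\eta$. Thus $d(z,\Gamma)\ge\eta/2$. Also $\gamma_h(m)$ is within $\eta$ of $\gamma_{i-1}(m)$, so $d(z,\Gamma)\le\ell_i/4+\eta\le\ell_i/3$. This proves condition 2.

If the exposed intervals have total length at least $h/2$, then Lemma 1 shows that the final tree costs at least $M\beta h/70$. Otherwise the unexposed intervals have total length at least $h/2$. At the end of round $i$, each client of an unexposed interval of that round is more than $\ell_i/8$ away from every open facility.

For $\rho=0$, take $\beta=1/q$. In the first case the algorithm pays at least $Mq^2/70$. In the second case assignments are permanent, so it pays at least $Nh/16\ge Mq^2/16$.

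For $\rho=\infty$, take $\beta=1/q^2$. In the first case the algorithm pays at least $Mq/70$. In the second case some round has unexposed length at least $1/2$. On the prefix that ends with this round, the algorithm pays at least $N/16\ge Mq/16$.

The theorem follows from Lemma 5. □

## 5 The Matching Algorithms

Until Section 5.2 the opening costs are zero. We move each client to its nearest point of $F$. This at most doubles the optimum, and moving the clients back costs at most OPT. So we may assume that a facility can be opened at every client.

To maintain the tree we use the theorem of Gu, Gupta and Kumar [3]. When points of a metric space arrive online, their deterministic algorithm adds one edge and makes at most one swap per point, and its tree is always within a constant factor of the optimal Steiner tree. We apply it to $F'$. It therefore suffices to bound $\mathrm{St}(F')$, the length of an optimal Steiner tree for $F'$.

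We consider two rules for opening facilities. Both start with $F'=\{r\}$ and are run whenever a client arrives. The new client $j$ is then assigned to its nearest open facility, at a distance that we call $A_j$. Reassignments are specified in the proofs of the theorems.

> **Algorithm 1: Sampling**, with a real parameter $N\ge1$.
>
> With probability $1/N$, open a facility at the new client.

> **Algorithm 2: Densest point**, with integer parameters $N\ge w\ge1$.
>
> While some client $j$ has $\Delta=d(j,F')>0$ and at least $N$ clients lie within $\Delta/20$ of $j$:
> 1. Let $Q$ be a set of $N$ of these clients.
> 2. Find a closed ball of minimum radius $u$ that is centered at a client $z\in Q$ and contains a set $W$ of $w$ clients of $Q$.
> 3. Open a facility at $z$.

Algorithm 1 is the sampling rule of [4] with an adjustable rate. Each iteration of Algorithm 2 opens a new client location, so there are at most $n$ iterations in total.

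### 5.1 Analysis of the Algorithms

The next three lemmas do not use the optimality of $T^*$ and $a^*$. They hold for any tree that contains $r$ and any assignment of the clients to its vertices. We first bound the cost of the initial assignments.

**Lemma 6.** *For both algorithms, $E[\sum_jA_j]=O(C^*+N\tau L)$.*

*Proof.* In any fixed set of clients of diameter at most $v$, the expected number with $A_j>20v$ is at most $N$. For Algorithm 1, such clients arrive before the first sampled client of the set. For Algorithm 2, the stopping condition shows that they are among the first $N-1$ clients of the set.

We have $\sum_jA_j=20\int_0^\infty|\{j:A_j>20v\}|\,dv$. The pairs $(j,v)$ with $v<4\delta_j$ contribute at most $80C^*$.

For a given $v$, cut the tour into $\max\{1,\lceil4\tau/v\rceil\}$ arcs of length at most $v/2$. Group the clients with $\delta_j\le v/4$ by the arc to which they are attached. Each group has diameter at most $v$, and the first group is within $v$ of $r$. So the expected number of these clients with $A_j>20v$ is at most $\min\{n,4N\tau/v\}$, and it is zero for $v\ge4\tau$. Its integral is at most $4\tau+4N\tau\ln n$. □

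The distances to the current facilities satisfy a bound without the logarithm.

**Lemma 7.** *For Algorithm 1, every fixed set $Q$ of clients that have arrived satisfies*

$$E\Big[\sum_{j\in Q}d(j,F')\Big]\le2C^*(Q)+2N\tau .$$

*For Algorithm 2, $\sum_jd(j,F')=O(C^*+N\tau)$.*

*Proof.* The first bound uses core detouring [6]. Order $Q$ along the tour. Route each client back along the tour to the last sampled client at or before it, or to $r$ if there is none. In expectation, each point of the tour is used by at most $N$ routes, and each client is the destination of at most $\frac1N\cdot N=1$ route. The bound follows.

For Algorithm 2, order all clients along the tour and cut them into blocks of $2N$. Fewer than $2N$ clients are left over, and each of them is within $\delta_j+\tau$ of $r$. Consider a block $Q$ that spans a length $\sigma$ of the tour. At least $N$ of its clients $i$ have $\delta_i\le C^*(Q)/N$. By the stopping condition, every $j\in Q$ satisfies

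$$d(j,F')\le20\big(\delta_j+\sigma+C^*(Q)/N\big).$$

The block therefore pays at most $60C^*(Q)+40N\sigma$. The values of $\sigma$ sum to at most $2\tau$. □

Now we bound the length of the tree.

**Lemma 8.** *For Algorithm 1, $E[\mathrm{St}(F')]\le\tau+C^*/N$. For Algorithm 2, with $\beta=w/N$,*

$$\mathrm{St}(F')=O(\tau+\beta\tau L+C^*/w).$$

*Proof.* For Algorithm 1, join each sampled client $j$ to $a^*(j)$.

For Algorithm 2, start from $T^*$ and join each opened facility $z$ to the nearest point among the vertices of $T^*$ and the earlier facilities. This edge has length

$$e\le\min\{2\Delta,\ u+\delta_i\}\quad\text{for every }i\in W,$$

and $u\le\Delta/10$.

Embed $V$ isometrically in a normed space and draw the edges of $T^*$ as segments. The *region* of an iteration is the ball of radius $\Delta/4$ around $j$. Let $\lambda$ be the length of $T^*$ inside it. The distance from a point of the region to $F'$ is at least $3\Delta/4$ before the iteration, and at most $3\Delta/10$ after it. Therefore:

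(∗) Among the iterations whose regions contain a given point, $\Delta$ at least halves from each one to the next.

We divide the iterations into three types.

*Type 1: every $i\in W$ has $\delta_i>u$.* We cover $e$ by charging $2\min\{\Delta,\delta_i\}/w$ to each $i\in W$. After its first such charge, client $i$ has $d(i,F')<\delta_i$. Every later region that contains $i$ then has $\Delta\le4\delta_i/3$. By (∗), the total charge to $i$ is at most $8\delta_i/w$.

In all other iterations $e\le2u$, and $T^*$ comes within $3\Delta/20$ of $j$. The root is outside the region, so $\Delta/10\le\lambda\le\tau$.

*Type 2: not of type 1, and $u\le10\beta\lambda$.* The iterations with $\Delta\le\tau/n$ contribute at most $2\tau$ in total. The others have $\tau/n<\Delta\le10\tau$. By (∗), each point lies in $O(L)$ of their regions. So they contribute at most $20\beta\sum\lambda=O(\beta\tau L)$.

*Type 3: not of type 1, and $u>10\beta\lambda$.* We claim that at least $N/2$ clients $i\in Q$ have $\delta_i\ge u/4$.

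Suppose not. Among the clients of $Q$ with $\delta_i<u/4$, take a maximal set with pairwise distances at least $u$. By the minimality of $u$, an open ball of radius $u$ around a client of $Q$ contains fewer than $w$ clients of $Q$. So the set has at least $1/(2\beta)$ members. The open balls of radius $u/2$ around them are disjoint and lie in the region. Each contains a length of at least $u/4$ of $T^*$. Thus $\lambda\ge u/(8\beta)$, a contradiction.

We cover $e$ by charging $4u/N\le\Delta/(2N)$ to each $i\in Q$ with $\delta_i\ge u/4$. Since $u>10\beta\lambda\ge\beta\Delta$, client $i$ is charged only when $\Delta<4\delta_i/\beta$. By (∗), its total charge is at most $4\delta_i/(\beta N)=4\delta_i/w$. Adding the three types proves the lemma. □

We need two further observations.

First, opening a facility at every client costs $O(S^*+MC^*)$. So, when aiming for a ratio of $O(R)$, we may assume that $M>R$.

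Second, suppose that $\rho\ge\log L$. Under the *halving rule*, a client moves to its nearest open facility whenever this more than halves its distance, until it has moved $\lceil\log L\rceil$ times. Each client then pays at most $2d(j,F')+A_j/L$. By Lemmas 6 and 7, the expected connection cost is

$$O(C^*+N\tau).\tag{1}$$

**Theorem 3.** *Suppose that opening costs are zero and $M\ge1$. For each fixed $\rho$, OCFL$(\rho)$ has a randomized algorithm with competitive ratio $O(\min\{M,\log^{1/(2\rho+2)}n\})$. For $\rho\ge\log\log n$, it has one with ratio $O(1)$.*

*Proof.* The second claim follows from Lemma 8 and (1), using Algorithm 1 with $N=M$.

For the first claim, let $R=L^{1/(2\rho+2)}<M$ and run Algorithm 1 with $N=M/R$. By Lemma 8, the expected tree cost is $O(R)\,\mathrm{OPT}$.

Keep the clients in pools $P_0,\dots,P_\rho$, and put each new client in $P_0$. The *nominal cost* of a client $j$ is the value of $E[d(j,F')]$ at the time when it entered its current pool. Let $U$ be the current optimum rounded up to a power of two, or zero if the optimum is zero.

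After each arrival, consider $s=0,\dots,\rho-1$ in this order. If the total nominal cost of $P_s$ exceeds $RU$, reassign all its clients to their nearest open facilities and move them to $P_{s+1}$. This schedule does not depend on the coins. Hence the expected connection cost equals the total nominal cost.

Let $J_s$ be the total nominal cost that ever enters $P_s$. By Lemma 6, $J_0=O(L/R)\,\mathrm{OPT}$. For each value of $U$, fix an optimal solution for the longest prefix with that value, and denote its connection costs by $C^*_U$.

Suppose that a set $Q$ is moved while the value is $U$. By Lemma 7, its new nominal cost is at most $2C_U^*(Q)+2U/R$. The second term is at most $2/R^2$ times its old nominal cost. Each client leaves $P_s$ at most once, and the distinct values of $U$ sum to at most $4\,\mathrm{OPT}$. Therefore

$$J_{s+1}\le\frac{2}{R^2}J_s+8\,\mathrm{OPT}.$$

For fixed $\rho$ this gives $J_\rho=O(1+L/R^{2\rho+1})\,\mathrm{OPT}=O(R)\,\mathrm{OPT}$. Each of the other pools holds a nominal cost of at most $2R\,\mathrm{OPT}$. □

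**Theorem 4.** *Suppose that opening costs are zero and $M\ge1$. There are deterministic algorithms with competitive ratio $O(\log^{2/3}n)$ for OCFL$(0)$, and $O(\log^{1/3}n)$ for OCFL$(\rho)$ with $\rho\ge\log\log n$.*

*Proof.* Let $R\in\{L^{2/3},L^{1/3}\}$ and $M>R$. Run Algorithm 2 with $w=\lceil M/R\rceil$ and $N=w\lceil L/R\rceil\le4ML/R^2$. Then $\beta\le R/L$, and by Lemma 8 the tree costs $O(R)(S^*+C^*)$.

For $R=L^{2/3}$, make no reassignments. By Lemma 6, the connection cost is $O(C^*+S^*L^2/R^2)$. For $R=L^{1/3}$, use the halving rule. By (1), the connection cost is $O(C^*+S^*L/R^2)$. In both cases the total cost is $O(R)(S^*+C^*)$. □

### 5.2 Analysis of the Case with Opening Costs

As in [4], we first compute a virtual facility location solution, and we open only some of its facilities. The virtual solution must give extra weight to connection costs. Its analysis follows the phase argument of Fotakis [1].

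**Lemma 9.** *Let $R=L^{2/3}$. A deterministic online algorithm can open virtual facilities, of total cost $O_v$, and assign each client $j$ to one of them, $b(j)$, so that*

$$O_v+R\sum_jd(j,b(j))=O(L/\log L)\,\mathrm{OPT}.$$

*Proof.* Let $m=L^{1/4}$. Initially only $r$ is virtually open. When $j$ arrives, let $\Delta_j$ be its distance to the nearest virtual facility. Serve it at the weighted cost

$$y_j=\min\Big\{R\Delta_j,\ \min_{i\in F}\big(f(i)+R\,d(j,i)\big)\Big\}.$$

Then place a bid of $y_j$ on the ball of radius $\Delta_j/m$ around $j$. While the unspent bids on balls that contain some $i\in F$ total more than $f(i)$, open $i$ virtually and spend those bids. The left side of the claim is at most $2\sum_jy_j$.

The clients with $\Delta_j\le\max\{m\delta_j,\ \mathrm{OPT}/(Rn)\}$ contribute at most $mRC^*+\mathrm{OPT}$ to $\sum_jy_j$. For the others, note that $\Delta_j\le d(j,r)\le\mathrm{OPT}$. So those with a given optimal facility $i$ fall into $O(L/\log L)$ classes of the form $v<\Delta_j\le vm/4$.

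Let $j'$ be the last client of a class. If the bid of an earlier member $j$ had been spent before $j'$ arrived, we would have $\Delta_{j'}\le\delta_{j'}+\delta_j+\Delta_j/m\le3v/4$, which is impossible. So all earlier bids of the class are unspent at that time. Their balls contain $i$, and hence they total at most $f(i)$. Moreover, $y_{j'}\le f(i)+R\delta_{j'}$.

Summing over the classes gives $O(L/\log L)\,O^*+RC^*$. The lemma follows because $mR=L^{11/12}$. □

**Theorem 5.** *With arbitrary opening costs and any $M\ge1$, OCFL$(0)$ has a deterministic $O(\log n/\log\log n)$-competitive algorithm. Already for $M=1$, every randomized algorithm has ratio $\Omega(\log n/\log\log n)$.*

*Proof.* Move each client $j$ to $b(j)$ and run the first algorithm of Theorem 4. It opens only virtual facilities, so its opening cost is at most $O_v$. Apply its analysis with the tree $T^*$, assigning the moved client $j$ to $a^*(j)$. The tree and connection costs, including the cost of moving the clients back, are

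$$O(R)\Big(S^*+C^*+\sum_jd(j,b(j))\Big).$$

Lemma 9 now gives the upper bound.

For the lower bound, Fotakis [1] proved that every randomized algorithm for the OFL has ratio $\Omega(\log n/\log\log n)$, even if a facility can be opened at any point for the same cost $f_0$. Given such an instance, truncate all distances at $f_0$, add a root at distance $f_0$ from every point, and set $M=1$. Joining each facility directly to the root shows that the optimum at most doubles. Conversely, an algorithm for OCFL$(0)$ gives an OFL algorithm of no greater cost: a client that pays $f_0$ for its connection opens its own facility instead. □

## 6 Conclusion and Future Work

We showed that a rebuildable tree does not make the OCFL constant-competitive, even when opening costs are zero and both of its constituent problems are easy. In that case, for $\log n\le M\le\sqrt n$, we determined the randomized ratio for every fixed number of reassignments. We also determined the deterministic ratio with no reassignments and with unlimited reassignments.

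Three questions remain open. The first is the deterministic exponent for fixed $\rho\ge1$, which we have only placed between $1/3$ and $2/3$. The second is the deterministic ratio in the plane, since Theorem 2 uses $\Theta(\log n)$ dimensions. The third is how the bounds for $\rho\ge1$ change if a facility may be closed after all its clients have left.
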